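\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Minimax Estimation of Spatial Correlations of Principal Component Scores from Sparse Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}ABSTRACT\end{center}
{\small
This paper concerns the spatial correlation of a functional principal component score. When scores of different components are uncorrelated across locations, this correlation is a ratio of two eigenvalues, and it has been estimated as one. We find its minimax rate of estimation. The functions form a centered, stationary, light-tailed and short-range dependent field on a growing lattice of $N$ locations. They are H\"older continuous in mean square with index $\gamma\in(0,1)$, and each is observed with Gaussian noise at a fixed number $m\ge2$ of uniformly distributed points of $[0,1]^q$. For a fixed lag and a fixed component with an isolated eigenvalue, the rate is $N^{-1/2}$ if $\gamma\ge q/8$ and $(N^3\log N)^{-2\gamma/(q+4\gamma)}$ if $\gamma<q/8$. The upper and lower bounds agree up to constants. The two eigenvalues themselves cannot be estimated faster than $N^{-4\gamma/(q+4\gamma)}$ when $\gamma<q/4$. Their ratio is therefore polynomially easier to estimate than either of them in that range, and root-$N$ estimation needs half as much smoothness. For $\gamma>q/8$ a version of our estimator behaves to first order as if the eigenfunction were known. The lower bounds use non-Gaussian fields and leave the correlation function unparametrized.
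\par}

\section{Introduction}

Curves and images are often recorded at many locations, with only a few noisy values at each. A standard description of such data is the expansion
\[
X_i(t)=\sum_{k\ge1}\xi_{ik}\phi_k(t).
\]
The functional principal components (fPCs) $\phi_k$ are the eigenfunctions of the covariance surface, and the scores $\xi_{ik}$ have variances $\lambda_k$. Yao, M\"uller and Wang (2005) showed how to estimate these quantities by pooling sparse observations from independent curves. With spatially indexed curves one also needs the correlation $\rho_k(\Delta)$ between the $k$th scores at locations separated by $\Delta$. These correlations determine how much a curve can borrow from its neighbors. Hypotheses of separability and isotropy are statements about them.

Liu, Ray and Hooker (2014) based their SPACE method on the identity
\begin{equation}\label{ratio}
\rho_k(\Delta)=\lambda_k(\Delta)/\lambda_k,
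\end{equation}
where $\lambda_k(\Delta)$ is the eigenvalue of the cross-covariance surface at lag $\Delta$ that belongs to $\phi_k$. The identity holds when scores of different fPCs are uncorrelated across locations, a property now called weak separability (Liang et al., 2023). They smooth both surfaces and divide the estimated eigenvalues. Their theory bounds the error of each eigenvalue and deduces that the ratio is consistent. They also report that noise inflates the estimated eigenvalues while smoothing shrinks them, and they leave the study of this balance open. The question behind it is how accurately $\rho_k(\Delta)$ can be estimated from sparse curves.

Related work deals mainly with surfaces, eigenfunctions and eigenvalues. For correlated curves, Li et al.\ (2007) estimate a separable correlation, and Paul and Peng (2011) and H\"ormann and Kokoszka (2013) study the fPCs. Zhang and Li (2022) estimate the spatial covariances of the scores from a spline fit. Hu and Dette (2026) give uniform rates for cross-covariance surfaces. For independent sparse curves, Hall, M\"uller and Wang (2006) obtain root-$N$ eigenvalue estimates under two derivatives, and Yan and Yao (2026) give minimax rates for eigenfunctions. The closest result is that of Chang and Hu (2026, Corollary 3.13). For independent curves, a fixed number of points per curve and a periodic class of covariances of smoothness $\beta$, they show that the minimax rate for an eigenvalue is $N^{-1/2}+N^{-4\beta/(1+4\beta)}$. This is the rate of Bickel and Ritov (1988) for a quadratic functional, with its threshold at smoothness $1/4$. An analysis of \eqref{ratio} that bounds numerator and denominator separately cannot improve on the rate for eigenvalues.

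In this paper we show that the correlation has a rate of its own. We consider a stationary, short-range dependent, weakly separable field on a growing lattice. The functions are defined on $[0,1]^q$, have mean-square H\"older index $\gamma\in(0,1)$, and are sampled at a fixed number of uniform random points. Under the conditions of Section \ref{sec:model}, which include light tails and an eigengap, the minimax rate for $\rho_k(\Delta)$ is
\begin{equation}\label{rate}
r_N=\begin{cases}N^{-1/2},&\gamma\ge q/8,\\[2pt]
(N^3\log N)^{-2\gamma/(q+4\gamma)},&\gamma<q/8.\end{cases}
\end{equation}
For $\gamma<q/4$, neither eigenvalue can be estimated faster than $(N^2)^{-2\gamma/(q+4\gamma)}$. Thus the threshold is halved, and below the new threshold $N^2$ is replaced by $N^3\log N$. As an example, take three-dimensional images as rough as Brownian motion, so that $q=3$ and $\gamma=1/2$. The correlation is then estimable at rate $N^{-1/2}$, while the eigenvalues are limited to $N^{-2/5}$. To our knowledge, neither the threshold $q/8$ nor the rate \eqref{rate} has appeared before.

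Several of the tools are borrowed. The insensitivity of a Rayleigh quotient to errors in the eigenvector is classical. Refining a coarse eigenvector on a finer grid goes back to Sloan (1976) and Xu and Zhou (2001). Undersmoothing on separate subsamples is used by Newey and Robins (2018). Truncating third-order terms along a hyperbola of resolutions appears in Kerkyacharian and Picard (1996) and Robins et al.\ (2008), where the resulting rate is still that of a quadratic functional. Mixtures over random signs are the usual source of lower bounds for functionals (Bickel and Ritov, 1988; Birg\'e and Massart, 1995). Two constructions are specific to the present problem. The estimator averages about $\log N$ nearly uncorrelated quotients of the same accuracy. The lower bound hides a change of $\rho_k(\Delta)$ in a cycle of about $\log N$ coupled scales, and preserves weak separability exactly.

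Section \ref{sec:model} describes the model and Section \ref{sec:method} the estimator. Section \ref{sec:asym} states the results, including a bound for the plain eigenvalue ratio that addresses the question of inflation and shrinkage. Section \ref{sec:concl} concludes. The upper bounds are proved in Appendix \ref{app:upper} and the lower bounds in Appendix \ref{app:lower}.

\section{Correlated Functional Data Model}\label{sec:model}

\subsection{Data Generating Process}

Let $\{X_i:i\in\mathbb Z^d\}$ be a centered, strictly stationary field of continuous random functions on $\mathcal T=[0,1]^q$. We call them curves and call their argument time, whatever the value of $q$. On a cube $\Lambda_N\subset\mathbb Z^d$ of $N$ locations we observe the pairs $(T_{ij},Y_{ij})$, where
\begin{equation}
Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i\in\Lambda_N,\quad j=1,\dots,m .
\end{equation}
Here $m\ge2$ is fixed, the $T_{ij}$ are i.i.d.\ uniform on $\mathcal T$, and the $\epsilon_{ij}$ are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$. The field, the times and the errors are independent. An unknown mean is treated in the remark after Lemma \ref{lem:noise}.

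We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the $L^2$ inner product and norm, both for functions and for kernels. Kernels are identified with integral operators, and $(x\otimes y)(s,t)=x(s)y(t)$. The cross-covariance surface at lag $h$ is $G_h=\E(X_0\otimes X_h)$. The covariance surface $G=G_0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_l$, and the scores are $\xi_{il}=\ip{X_i}{\phi_l}$. We fix an index $k$ and a lag $\Delta\ne0$. The target is $\rho_k(\Delta)=\operatorname{Corr}(\xi_{0k},\xi_{\Delta k})$.

\subsection{Class of Random Fields}

For $0<\gamma<1$ and $R,\delta>0$, let $\mathcal P=\mathcal P(\gamma,R,\delta)$ be the class of such fields that satisfy the following conditions.
\begin{description}
\item[(A1)] $\E\{X_0(s)-X_0(t)\}^2\le R^2|s-t|^{2\gamma}$ for all $s,t$, and $\E\exp(\|X_0\|_\infty^2/R^2)\le2$.
\item[(A2)] For $h\in\{0,\Delta\}$,
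$\ \sum_{j\in\mathbb Z^d}\big|\E\ip{X_0\otimes X_h-G_h}{X_j\otimes X_{j+h}-G_h}\big|\le R$.
\item[(A3)] $\lambda_k-\lambda_{k+1}\ge\delta$ and, if $k>1$, $\lambda_{k-1}-\lambda_k\ge\delta$.
\item[(A4)] $\operatorname{Cov}(\xi_{il},\xi_{jl'})=0$ for all $i,j$ and all $l\ne l'$.
\end{description}
Condition (A4) is the covariance model of Liu, Ray and Hooker (2014). It gives
\begin{equation}\label{expansion}
G_h=\sum_l\rho_l(h)\lambda_l\,\phi_l\otimes\phi_l .
\end{equation}
The number of components may be infinite, and each may have its own correlation function.

Condition (A2) is a short-range dependence condition of the kind used by H\"ormann and Kokoszka (2013). For a Gaussian field satisfying (A4), its $j$th term is $|(\tr G_j)^2+\tr(G_{j+h}G_{j-h})|$. It therefore holds, for large enough $R$, if the scores are Gaussian with anisotropic Mat\'ern correlations whose parameters lie in a compact set.

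From now on we put
\[
\alpha=\gamma/q,\qquad \lambda=\lambda_k,\qquad\phi=\phi_k,\qquad\rho=\rho_k(\Delta).
\]
The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $N$ or on the member of $\mathcal P$. Statements in terms of $O_p$ and $o_p$ hold uniformly over $\mathcal P$.

\section{Methodology}\label{sec:method}

\subsection{Cross-Covariance Surface}

A \emph{resolution} is a power $J$ of $2^q$. Let $V_J$ be the space of functions that are constant on each of the $J$ dyadic cubes of volume $1/J$, and let $P_J$ be the orthogonal projection onto $V_J$.

A \emph{slab} $\Lambda$ is the part of $\Lambda_N$ whose first coordinate lies in a given interval. For $h\in\{0,\Delta\}$ let $\Lambda_h=\{i\in\Lambda:i+h\in\Lambda\}$. The raw cross-covariance of the slab acts on a kernel $\Psi$ by
\begin{equation}\label{raw}
\ip{\Psi}{\widehat G_h}=\frac1{2|\Lambda_h|}\sum_{i\in\Lambda_h}Y_{i1}Y_{i+h,2}\big\{\Psi(T_{i1},T_{i+h,2})+\Psi(T_{i+h,2},T_{i1})\big\}.
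\end{equation}
For step functions $x,y$ we set $\ip{x}{\widehat G_hy}=\ip{x\otimes y}{\widehat G_h}$. This defines $P_J\widehat G_hy\in V_J$. The symmetric matrix $P_J\widehat G_hP_J$ is the histogram estimate of $G_h$. Only two observations per curve are used, and the summands in \eqref{raw} involve disjoint observations.

\subsection{Corrected Ratio}

Define the seminorm $|x|_G=\ip{x}{Gx}^{1/2}$ and the operator $M=G_\Delta-\rho G$. By \eqref{expansion}, $M$ is symmetric, $M\phi=0$, and $|\ip{x}{My}|\le2|x|_G|y|_G$. Hence, for any multiple $\phi^*$ of $\phi$,
\begin{equation}\label{key}
|\ip{x}{My}|=|\ip{x-\phi^*}{M(y-\phi^*)}|\le2\,|x-\phi^*|_G\,|y-\phi^*|_G .
\end{equation}
So $\ip{x}{G_\Delta y}/\ip{x}{Gy}$ is close to $\rho$ when $x$ and $y$ are close to $\phi^*$ in $|\cdot|_G$. This seminorm is small on rapidly varying functions. It tolerates estimates of $\phi$ that are too noisy to be consistent in $L^2$.

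Cut $\Lambda_N$ into six slabs of nearly equal size, and mark their raw cross-covariances by superscripts. The lag is zero unless it is shown. Choose a pilot resolution $I$ and pairs of resolutions $(J_l,J_l')$, $l=0,\dots,L-1$, all between $I$ and $I^2$.

\begin{description}
\item[\emph{step 1.}] Let $\hat\lambda$ be the $k$th largest eigenvalue of $\widehat A=P_I\widehat G^{(1)}P_I$ on $V_I$, with unit eigenvector $\hat u$. Let $\widehat S$ be the inverse of $\hat\lambda-\widehat A$ on $V_I\ominus\hat u$, extended by zero.
\item[\emph{step 2.}] For each resolution $J$ required, compute
\begin{equation}\label{direction}
\hat f_J=\hat\lambda^{-1}(P_J-P_I)\widehat G^{(2)}\hat u,\qquad
\hat w_J=\widehat SP_I\widehat G^{(3)}\hat f_J,\qquad
\hat g_J=\hat u+\hat f_J+\hat w_J .
\end{equation}
The term $\hat f_J$ supplies the fine detail of $\phi$. The term $\hat w_J$ corrects the effect that omitting this detail had on $\hat u$.
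\item[\emph{step 3.}] Compute $\hat g'_J$ in the same way, with slabs 4 and 5 in place of slabs 2 and 3.
\item[\emph{step 4.}] Put
\begin{equation}\label{estimator}
\widehat\Psi=\frac1L\sum_{l=0}^{L-1}\hat g_{J_l}\otimes\hat g'_{J_l'},\qquad
\hat\rho=\frac{\ip{\widehat\Psi}{\widehat G^{(6)}_\Delta}}{\ip{\widehat\Psi}{\widehat G^{(6)}_0}} .
\end{equation}
\end{description}
If an inverse in these steps does not exist, set $\hat\rho=0$.

\subsection{Selection of Resolutions}\label{sec:tuning}

If $\alpha\ge1/8$, take $L=1$, $I\asymp N^{1/2}$ and $J_0=J_0'=I^2$. This choice does not depend on $\gamma$.

If $\alpha<1/8$, put $\beta=3/(2+8\alpha)$ and fix $c>0$ so small that
\begin{equation}\label{cconds}
\beta-c>1,\qquad\beta+3c<2,\qquad(\beta+c)(1+8\alpha)<2 .
\end{equation}
All three inequalities hold at $c=0$, so this is possible. Choose a resolution $B$ and an integer $L$ with
\[
B\asymp(N^3\log N)^{1/(2+8\alpha)},\qquad2^{qL}\asymp N^c .
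\]
Take $J_l=2^{ql}B$ and $J_l'=2^{-ql}B$, and let $I$ be the smallest resolution with $I^2\ge2^{qL}B$.

The reason for this choice is as follows. A single pair with $J,J'\ge N$ has bias of order $(JJ')^{-2\alpha}$ and variance of order $JJ'/N^3$. Both depend only on the product $JJ'$. Different pairs with the same product have nearly uncorrelated errors, so averaging divides the variance by $L\asymp\log N$.

\section{Asymptotic Properties of Estimates}\label{sec:asym}

The main result identifies \eqref{rate} as the minimax rate.

\begin{theorem}\label{thm:main}
Let $0<\gamma<1$, and let $d,q,k,\Delta,\sigma$ and $m\ge2$ be fixed.

\emph{(a)} The estimator \eqref{estimator}, with the resolutions of Section \ref{sec:tuning}, satisfies
\[
\lim_{C\to\infty}\ \limsup_{N\to\infty}\ \sup_{P\in\mathcal P}P\big\{|\hat\rho-\rho_k(\Delta)|>Cr_N\big\}=0 .
\]

\emph{(b)} Suppose that $\delta\le1/2$ and $R\ge R_0$, where $R_0$ depends only on $\gamma,q,k$. Then for some $c_1>0$,
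\[
\liminf_{N\to\infty}\ \inf_{\tilde\rho}\ \sup_{P\in\mathcal P}P\big\{|\tilde\rho-\rho_k(\Delta)|\ge c_1r_N\big\}\ge\frac14,
\]
where the infimum is over all estimators.
\end{theorem}

For comparison we record the bound for the two eigenvalues. For curves ($q=1$), the exponent is the one found by Chang and Hu (2026) in the independent case. We include a proof because the comparison needs the present class and a nonzero correlation.

\begin{proposition}\label{prop:eig}
Under the conditions of Theorem \ref{thm:main}(b), let $\gamma<q/4$. Then the lower bound of Theorem \ref{thm:main}(b) holds for each of $\lambda_k$ and $\lambda_k(\Delta)$, with $r_N$ replaced by $N^{-4\gamma/(q+4\gamma)}$. This remains true if $\rho_k(\Delta)=1/2$ is known.
\end{proposition}

Throughout the range $\gamma<q/4$, the rate $r_N$ is smaller than this bound by a power of $N$. Above the threshold $q/8$, not knowing the eigenfunction has no first-order effect on the ratio.

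\begin{theorem}\label{thm:oracle}
Let $q/8<\gamma<1$. Give each of the first five slabs a size of order $N/\log N$ and give the rest of $\Lambda_N$ to the sixth. Take $L=1$, $J_0=J_0'=I^2$ and $I\asymp N^{\vartheta}$, where $q/(16\gamma)<\vartheta<1/2$. Then, uniformly over $\mathcal P$,
\[
\hat\rho=\frac{\ip{\phi_k\otimes\phi_k}{\widehat G_\Delta}}{\ip{\phi_k\otimes\phi_k}{\widehat G_0}}+o_p(N^{-1/2}),
\]
where $\widehat G_\Delta$ and $\widehat G_0$ are computed from the whole of $\Lambda_N$.
\end{theorem}

The right side is a ratio of two averages of stationary random fields. Thus $N^{1/2}(\hat\rho-\rho)$ is asymptotically normal whenever these averages obey a joint central limit theorem, for example when the field has a finite range of dependence.

Theorem \ref{thm:main}(a) also applies to the Mat\'ern fit used in SPACE. Suppose that (A2) holds at finitely many lags and that $\rho_k$ follows a Mat\'ern model with a compact parameter set. Suppose also that the map from the parameter to the correlations at those lags has a Lipschitz inverse. The least squares fit to the estimates \eqref{estimator} is within twice their error of the true correlations. The fitted parameter therefore has error $O_p(r_N)$.

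Finally we consider the plain ratio of eigenvalues, with a histogram smoother in place of the local linear one. Let $\hat\lambda_J(h)$ be the $k$th largest eigenvalue of $P_J\widehat G_hP_J$, computed from the whole of $\Lambda_N$. Let $\tilde\lambda_J$ be the $k$th largest eigenvalue of $P_JGP_J$.

\begin{proposition}\label{prop:plain}
Consider the fields in $\mathcal P$ for which $\lambda_k(\Delta)$ is simple, is the $k$th largest eigenvalue of $G_\Delta$, and is at distance at least $\delta$ from the rest of its spectrum. Let $N^{c'}\le J\le N^{1-c'}$ for some $c'>0$. Then $0\le\lambda_k-\tilde\lambda_J\lesssim J^{-2\alpha}$, and
\[
\hat\lambda_J(h)=\rho_k(h)\tilde\lambda_J+O_p\big(N^{-1/2}+J^{-4\alpha}+J/N\big),\qquad h\in\{0,\Delta\}.
\]
Consequently $\hat\lambda_J(\Delta)/\hat\lambda_J(0)-\rho_k(\Delta)=O_p(N^{-1/2}+J^{-4\alpha}+J/N)$.
\end{proposition}

To leading order, smoothing shrinks both eigenvalues by the same factor $\tilde\lambda_J/\lambda_k$, and this factor cancels in the ratio. The term $J/N$ bounds the second-order effect of the noise, which for $k=1$ is an inflation. The two effects need not be tuned to offset each other. When $\gamma\ge q/4$, every $J$ between $N^{1/(8\alpha)}$ and $N^{1/2}$ gives a root-$N$ ratio. The corrections in \eqref{direction} and the sample splitting carry the root-$N$ rate down to $\gamma=q/8$.

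\section{Conclusion}\label{sec:concl}

In a weakly separable model, the spatial correlation of an fPC score is a better behaved parameter than the eigenvalues that define it. Over the class $\mathcal P$ its minimax rate from sparse data is \eqref{rate}. Root-$N$ estimation is possible if and only if $\gamma\ge q/8$, and the logarithm below that threshold is exact.

The results have limits. The upper bounds cover Gaussian Mat\'ern fields, but the lower bounds use non-Gaussian fields and unparametrized correlations. Faster rates may be possible under either restriction. We have assumed a growing lattice, a known uniform design in time and a fixed number of observations per curve. Below the threshold the estimator uses the value of $\gamma$. Finite-sample performance has not been studied here.

\appendix
\section*{\Large Appendix}

\section{Proofs of the Upper Bounds}\label{app:upper}

Throughout, $N$ is large. By (A1) and Jensen's inequality on each cube,
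\[
\|G^{1/2}(1-P_J)\|_\op^2\le\E\|(1-P_J)X_0\|^2\lesssim J^{-2\alpha}.
\]
We use this in the following two forms:
\begin{equation}\label{approx}
\|(1-P_J)Gx\|\lesssim J^{-\alpha}|x|_G\ \text{ for all }x,\qquad
|y|_G\lesssim J^{-\alpha}\|y\|\ \text{ for }y\perp V_J .
\end{equation}
We also use $\tr G\lesssim1$ and $\|Gx\|\lesssim|x|_G\lesssim\|x\|$.

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:noise}
Let $\Lambda$ be a slab with $|\Lambda|\gtrsim N/\log N$, and let $h\in\{0,\Delta\}$. Let $\mathcal H$ be generated by the field and the observations outside $\Lambda$. There is a function $Z_\Lambda$ of the field, with $\E Z_\Lambda\lesssim1$, for which the following hold.

\emph{(i)} For every $\mathcal H$-measurable bounded kernel $\Psi$,
\[
\E\{\ip{\Psi}{\widehat G_h-G_h}^2\mid\mathcal H\}\lesssim Z_\Lambda\|\Psi\|^2/|\Lambda| .
\]

\emph{(ii)} For every $\mathcal H$-measurable step function $y$ and linear map $D:V_J\to L^2(\mathcal T)$,
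\[
\E\{\|DP_J(\widehat G_h-G_h)y\|^2\mid\mathcal H\}\lesssim Z_\Lambda\|D\|_\HS^2\|y\|^2/|\Lambda| .
\]

\emph{(iii)} If $I\le N^{1-c'}$ with $c'>0$, then $\|P_I(\widehat G_h-G_h)P_I\|_\op=O_p\{(I\log N/|\Lambda|)^{1/2}\}$.
\end{lemma}

\begin{proof}
Let $\widetilde G_h$ be the symmetric part of $|\Lambda_h|^{-1}\sum_{i\in\Lambda_h}X_i\otimes X_{i+h}$. Put $x_i=\|X_i\|_\infty^2+\sigma^2$ and
\[
Z_\Lambda=\sum_{h\in\{0,\Delta\}}\Big\{|\Lambda_h|^{-1}\sum_{i\in\Lambda_h}x_ix_{i+h}+|\Lambda|\,\|\widetilde G_h-G_h\|^2\Big\}.
\]
Conditions (A1) and (A2) give $\E Z_\Lambda\lesssim1$.

Given $\mathcal H$, the summands in \eqref{raw} are independent and $\ip{\Psi}{\widehat G_h}$ has mean $\ip{\Psi}{\widetilde G_h}$. The $i$th summand has second moment at most a constant times $x_ix_{i+h}\|\Psi\|^2$. This proves (i). For (ii), apply (i) to $\Psi=(D^*e_r)\otimes y$ and sum over an orthonormal basis $(e_r)$ of the range of $D$.

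For (iii) we use Theorem I of Tropp (2016). It implies that independent symmetric $I\times I$ random matrices $U_i$ satisfy
\[
\E\Big\|\sum_i(U_i-\E U_i)\Big\|_\op^2\lesssim\log(2I)\Big\|\sum_i\E U_i^2\Big\|_\op+\log^2(2I)\,\E\max_i\|U_i\|_\op^2 .
\]
Apply this given the field. Here $U_i$ is the symmetric part of $I|\Lambda_h|^{-1}Y_{i1}Y_{i+h,2}\,e\,e'^{\top}$, where $e,e'$ are the coordinate vectors of the cubes containing $T_{i1}$ and $T_{i+h,2}$. The square of the symmetric part of $ee'^\top$ is at most $(ee^\top+e'e'^\top)/2$. The first term is therefore $\lesssim Z_\Lambda I\log N/|\Lambda|$. By the sub-Gaussian tails, the second term has expectation $\lesssim I^2\log^4N/|\Lambda|^2$, which is of smaller order. Finally, $\|\widetilde G_h-G_h\|=O_p(|\Lambda|^{-1/2})$.
\end{proof}

\noindent\textbf{Remark.} The data enter the proof of Theorem \ref{thm:main}(a) only through Lemma \ref{lem:noise}. Suppose that an unknown mean $\mu$ with $\|\mu\|_\infty\le R$ is added to the curves, and that $\sum_j|\tr G_j|\le R$. Subtract from \eqref{raw} the same statistic formed from the pairs $(Y_{i1},Y_{\pi(i),2})$, where $\pi$ is a uniform random permutation of $\Lambda$. Given the field and $\pi$, each statistic is an average of independent terms. Their conditional means are $\mu\otimes\mu+G_h$ and $\mu\otimes\mu$, up to errors with mean square $O(1/|\Lambda|)$. For the second statistic this follows from the usual variance formula for a permutation sum. So Lemma \ref{lem:noise} holds with $\pi$ adjoined to the field, and Theorem \ref{thm:main}(a) remains valid.

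\begin{lemma}\label{lem:pert}
Let $H$ be self-adjoint with $\|H\|_\op\lesssim1$. Let $b$ be a simple eigenvalue, with unit eigenvector $e$, at distance at least $\delta/2$ from the rest of the spectrum. If $\|x\|=1$ and $|t-b|\le\delta/4$, then
\[
\min_\pm\|x\pm e\|\lesssim\|(H-t)x\|,\qquad|\ip{x}{Hx}-b|\lesssim\|(H-t)x\|^2 .
\]
\end{lemma}

\begin{proof}
The part $x_\perp$ of $x$ orthogonal to $e$ satisfies $\|x_\perp\|\le4\|(H-t)x\|/\delta$. Moreover $\ip{x}{(H-b)x}=\ip{x_\perp}{(H-b)x_\perp}$.
\end{proof}

We now define the population version of \eqref{direction}. Put $a=I^{-\alpha}$ and $A=P_IGP_I$. By \eqref{approx}, $\|A-G\|_\op\lesssim a$. By Weyl's inequality and (A3), the $k$th eigenvalue $\tilde\lambda$ of $A$ is isolated for large $I$. Let $u$ be its unit eigenvector, and let $S$ be the inverse of $\tilde\lambda-A$ on $V_I\ominus u$, extended by zero. Since $\|(G-\tilde\lambda)u\|=\|(1-P_I)Gu\|\lesssim a$, Lemma \ref{lem:pert} allows us to choose the sign of $u$ so that $\|u-\phi\|\lesssim a$. Put
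\[
\phi^*=\phi/\ip{\phi}{u},\qquad f_J=\tilde\lambda^{-1}(P_J-P_I)Gu,\qquad g_J=u+f_J+SGf_J .
\]
By \eqref{approx}, $\|f_J\|\lesssim a$ and $|f_J|_G\lesssim a^2$.

\begin{lemma}\label{lem:bias}
For large $I$ we have $0\le\lambda-\tilde\lambda\lesssim a^2$ and $|u-\phi^*|_G\lesssim a^2$. If $I\le J\le I^2$, then $|g_J-\phi^*|_G\lesssim J^{-2\alpha}$.
\end{lemma}

\begin{proof}
Write $\phi^*=u+w^*+f^*$ with $w^*\in V_I\ominus u$ and $f^*\perp V_I$. Since $\lambda f^*=(1-P_I)G\phi^*$, \eqref{approx} gives $\|f^*\|\lesssim a$ and $|f^*|_G\lesssim a^2$. Projecting $G\phi^*=\lambda\phi^*$ onto $u$ and onto $V_I\ominus u$ gives
\[
\lambda-\tilde\lambda=\ip{u}{Gf^*},\qquad w^*=S_\lambda Gf^*,
\]
where $S_\lambda$ is defined like $S$, with $\lambda$ in place of $\tilde\lambda$. Hence $|\lambda-\tilde\lambda|$, $\|w^*\|$ and $\|S_\lambda-S\|_\op$ are all $\lesssim a^2$. The min-max principle gives $\tilde\lambda\le\lambda$. This proves the first two claims.

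Next, decompose
\[
f^*-f_J=\Big[(\lambda^{-1}-\tilde\lambda^{-1})(1-P_I)Gu+\lambda^{-1}(1-P_I)G(w^*+f^*)\Big]+\tilde\lambda^{-1}(1-P_J)Gu .
\]
The bracket is orthogonal to $V_I$ and has norm $\lesssim a^3$. The last term is orthogonal to $V_J$ and has norm $\lesssim J^{-\alpha}$. By \eqref{approx}, $|f^*-f_J|_G\lesssim a^4+J^{-2\alpha}$. The vector
\[
w^*-SGf_J=(S_\lambda-S)Gf^*+SG(f^*-f_J)
\]
then has norm $\lesssim a^4+J^{-2\alpha}$ as well. Finally, $a^4\le J^{-2\alpha}$ because $J\le I^2$.
\end{proof}

Let $N_0\gtrsim N/\log N$ be the smallest size of the first five slabs. Suppose that $N^{c'}\le I\le N^{1-c'}$ for some $c'>0$, and put $\tau=(I/N_0)^{1/2}$. Let $\mathcal F$ be generated by the field and the observations in slab 1, and write $\E'=\E(\cdot\mid\mathcal F)$.

Fix $\eta>0$. By Lemma \ref{lem:noise}, there is an event in $\mathcal F$ of probability at least $1-\eta$ on which
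\begin{equation}\label{good}
Z_\Lambda\lesssim1\text{ for all six slabs},\qquad
\|(\widehat A-A)u\|\lesssim\tau,\qquad\|\widehat A-A\|_\op\lesssim\tau\sqrt{\log N}.
\end{equation}
We work on this event, and constants may now depend on $\eta$. The kernel $\widehat\Psi$ does not depend on the sign of $\hat u$, so we take $\ip{\hat u}{u}\ge0$.

\begin{lemma}\label{lem:dir}
On the event \eqref{good} we have $\|\hat u-u\|\lesssim\tau$. Uniformly over $I\le J\le I^2$,
\begin{gather}
\E'|\hat g_J-\phi^*|_G^2\lesssim J^{-4\alpha}+\tau^2,\label{weak}\\
\E'\|\hat f_J\|^2\lesssim a^2+J/N_0,\qquad\E'\|\hat w_J\|^2\lesssim a^4+\tau^2(1+J/N_0).\label{strong}
\end{gather}
The same bounds hold for the primed quantities.
\end{lemma}

\begin{proof}
Lemma \ref{lem:pert}, with $H=\widehat A$, $x=u$ and $t=\tilde\lambda$, gives $\|\hat u-u\|+|\hat\lambda-\tilde\lambda|\lesssim\tau$. On $V_I$ we have $\widehat S=(\hat\lambda-\widehat A+\hat u\otimes\hat u)^{-1}-\hat u\otimes\hat u$, and likewise for $S$. The inverses are bounded, so $\|\widehat S-S\|_\op\lesssim\tau\sqrt{\log N}$.

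For the fine part, write
\[
\hat f_J-f_J=\hat\lambda^{-1}(P_J-P_I)(\widehat G^{(2)}-G)\hat u+(P_J-P_I)G(\hat u/\hat\lambda-u/\tilde\lambda).
\]
The second term has norm $\lesssim\tau$. To the first apply Lemma \ref{lem:noise}(ii) twice. Take $D=G^{1/2}(P_J-P_I)$, for which $\|D\|_\HS^2\le\tr G$, and then $D=P_J-P_I$, for which $\|D\|_\HS^2\le J$. We obtain
\[
\E'|\hat f_J-f_J|_G^2\lesssim\tau^2,\qquad\E'\|\hat f_J-f_J\|^2\lesssim J/N_0 .
\]
This gives the first bound in \eqref{strong}.

For the correction, write
\[
\hat w_J-SGf_J=\widehat SP_I(\widehat G^{(3)}-G)\hat f_J+\widehat SG(\hat f_J-f_J)+(\widehat S-S)Gf_J .
\]
The second term has conditional mean square $\lesssim\tau^2$. The third has squared norm $\lesssim\tau^2a^4\log N\lesssim\tau^2$. To the first apply Lemma \ref{lem:noise}(ii) with $y=\hat f_J$. With $D=G^{1/2}\widehat S$, its conditional mean square in $|\cdot|_G$ is $\lesssim(1+J/N_0)/N_0$, which is $\lesssim\tau^2$ because $J\le I^2$. With $D=\widehat S$, its conditional mean square in $L^2$ is $\lesssim\tau^2(1+J/N_0)$. Since $\|SGf_J\|\lesssim a^2$, the second bound in \eqref{strong} follows.

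These bounds also show that $\E'|\hat g_J-g_J|_G^2\lesssim\tau^2$. Lemma \ref{lem:bias} then gives \eqref{weak}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

From \eqref{estimator}, with $\widehat G_h=\widehat G_h^{(6)}$,
\begin{equation}\label{decomp}
\hat\rho-\rho=\frac{\ip{\widehat\Psi}{M}+\ip{\widehat\Psi}{\widehat G_\Delta-G_\Delta}-\rho\ip{\widehat\Psi}{\widehat G_0-G}}{\ip{\widehat\Psi}{G}+\ip{\widehat\Psi}{\widehat G_0-G}} .
\end{equation}
By \eqref{key}, \eqref{weak} and Lemma \ref{lem:noise}(i),
\begin{gather}
\E'|\ip{\widehat\Psi}{M}|\lesssim\max_l\big(J_l^{-2\alpha}+\tau\big)\big(J_l'^{-2\alpha}+\tau\big),\label{biasb}\\
\E'\ip{\widehat\Psi}{\widehat G_h-G_h}^2\lesssim N^{-1}\,\E'\|\widehat\Psi\|^2 .\label{varb}
\end{gather}
By \eqref{weak}, $\E'\big|\ip{\widehat\Psi}{G}-|\phi^*|_G^2\big|\to0$, and $|\phi^*|_G^2\ge\lambda\ge\delta$. Since $\eta$ is arbitrary, it is enough to bound \eqref{biasb} by a multiple of $r_N$ and \eqref{varb} by a multiple of $r_N^2$. Here $N_0\asymp N$. The two families $(\hat g_J)$ and $(\hat g_J')$ are independent given $\mathcal F$.

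Suppose first that $\alpha\ge1/8$. Then $J_0=J_0'\asymp N$ and $\tau^2\asymp N^{-1/2}$. The right side of \eqref{biasb} is $\lesssim N^{-4\alpha}+N^{-1/2}\lesssim N^{-1/2}$. By \eqref{strong}, $\E'\|\widehat\Psi\|^2=\E'\|\hat g_{J_0}\|^2\,\E'\|\hat g'_{J_0}\|^2\lesssim1$. This settles the first case.

Now let $\alpha<1/8$. Then $B=N^{\beta+o(1)}$ and $I=N^{(\beta+c)/2+o(1)}$. The three inequalities in \eqref{cconds} give, respectively,
\begin{equation}\label{three}
\min_lJ_l'\ge N,\qquad\tau^22^{qL}\le1,\qquad\tau\le\min_lJ_l^{-2\alpha}.
\end{equation}
By the third of these, the right side of \eqref{biasb} is $\lesssim(J_lJ_l')^{-2\alpha}=B^{-4\alpha}\asymp r_N$.

For the variance, take two resolutions $J\le\bar J$ from the family $(J_l)$, so that $\bar J\le2^{qL}J$. The functions $\hat f_J$ and $\hat f_{\bar J}$ are orthogonal to $V_I$, and $P_J\hat f_{\bar J}=\hat f_J$. Therefore
\[
\ip{\hat g_J}{\hat g_{\bar J}}=\|\hat f_J\|^2+\ip{\hat u+\hat w_J}{\hat u+\hat w_{\bar J}} .
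\]
By \eqref{strong} and \eqref{three},
\[
\E'|\ip{\hat g_J}{\hat g_{\bar J}}|\lesssim1+J/N+\tau^2\bar J/N\lesssim J/N .
\]
The same holds for the primed family. By conditional independence,
\[
\E'\|\widehat\Psi\|^2\lesssim\frac1{L^2}\sum_{l,l'}\frac{\min(J_l,J_{l'})\min(J_l',J'_{l'})}{N^2}
=\frac{B^2}{L^2N^2}\sum_{l,l'}2^{-q|l-l'|}\lesssim\frac{B^2}{LN^2}.
\]
Since $L\asymp\log N$ and $B^{2+8\alpha}\asymp N^3\log N$, the right side of \eqref{varb} is $\lesssim B^2/(N^3\log N)\asymp B^{-8\alpha}\asymp r_N^2$. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

Here $N_0\asymp N/\log N$. The right side of \eqref{biasb} is $\lesssim I^{-8\alpha}+I/N_0=o(N^{-1/2})$. Since $I^2/N_0\to0$, Lemma \ref{lem:dir} gives $\E'\|\hat g_{J_0}-\phi\|^2\to0$, and likewise for $\hat g'_{J_0}$. Thus $\E'\|\widehat\Psi-\phi\otimes\phi\|^2\to0$.

Apply Lemma \ref{lem:noise}(i) to $\widehat\Psi-\phi\otimes\phi$, and use \eqref{decomp} and $M\phi=0$. This yields
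\[
\hat\rho-\rho=\lambda^{-1}\ip{\phi\otimes\phi}{\widehat G^{(6)}_\Delta-\rho\widehat G_0^{(6)}}+o_p(N^{-1/2}).
\]
The ratio in the theorem has the same expansion, with $\Lambda_N$ in place of slab 6. Only $o(N)$ summands of \eqref{raw} are missing from slab 6. By the proof of Lemma \ref{lem:noise}(i), their centered sum has second moment $o(N)$. The two expansions therefore differ by $o_p(N^{-1/2})$. \qed

\subsection{Proof of Proposition \ref{prop:plain}}

Use Lemma \ref{lem:bias} with $I=J$. It gives the bound on $\lambda-\tilde\lambda_J$, and $|u-\phi^*|_G\lesssim J^{-2\alpha}$. Put $H=P_J\widehat G_hP_J$, $t=\rho_k(h)\tilde\lambda_J$ and $M_h=G_h-\rho_k(h)G$.

Since $|\ip{x}{G_hy}|\le|x|_G|y|_G$, \eqref{approx} and Lemma \ref{lem:noise}(iii) show that $\|H-G_h\|_\op=o_p(1)$. Hence, with probability tending to one, $\hat\lambda_J(h)$ and $t$ satisfy the conditions of Lemma \ref{lem:pert}. By Lemma \ref{lem:noise}(i), (ii) and \eqref{key},
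\begin{align*}
\|(H-t)u\|&=\|P_J(\widehat G_h-G_h)u+P_JM_h(u-\phi^*)\|=O_p\{(J/N)^{1/2}+J^{-2\alpha}\},\\
\ip{u}{Hu}-t&=\ip{u}{(\widehat G_h-G_h)u}+\ip{u}{M_hu}=O_p(N^{-1/2}+J^{-4\alpha}).
\end{align*}
Lemma \ref{lem:pert} completes the proof. For $k=1$, the remainder $\hat\lambda_J(h)-\ip{u}{Hu}$ is nonnegative by the variational principle. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

We use the method of two mixed hypotheses (Tsybakov, 2009, Chapter 2). Let $Q_0$ and $Q_1$ be mixtures of laws of the data over fields in $\mathcal P$, and suppose that the target takes a single value $t_\theta$ on the fields in $Q_\theta$. If the Kullback--Leibler divergence satisfies $\mathrm{KL}(Q_1,Q_0)\le1/2$, the total variation distance is at most $1/2$. Every estimator then errs by at least $|t_1-t_0|/2$, with probability at least $1/4$, for one of these fields.

\subsection{Random Patterns}

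Fix disjoint closed cubes $\Omega_0,\dots,\Omega_3$ in $\mathcal T$, and a Lipschitz function $z_0$ of unit norm supported in $\Omega_0$. Let $\psi$ be a compactly supported $C^1$ orthonormal wavelet (Daubechies, 1992). The functions $\psi_{j,x}(t)=2^{qj/2}\prod_{r=1}^q\psi(2^jt_r-x_r)$, for $j\in\mathbb Z$ and $x\in\mathbb Z^q$, are orthonormal. Their supports have diameter at most $C_02^{-j}$.

Each index $l=1,\dots,\ell$ is given a region and a level $j_l$. The region is $\Omega_1$ for odd $l$ and $\Omega_2$ for even $l$. Indices with the same region have different levels. Put $J_l=2^{qj_l}$ and $J_{\min}=\min_lJ_l$. Let $\mathcal B_l$ be the set of $x$ for which $\psi_{j_l,x}$ is supported in the region of $l$, so that $|\mathcal B_l|\asymp J_l$. With signs $\zeta_{lx}=\pm1$, define
\[
z_l=|\mathcal B_l|^{-1/2}\sum_{x\in\mathcal B_l}\zeta_{lx}\psi_{j_l,x},\qquad a_l=J_l^{-\alpha}=2^{-\gamma j_l},\qquad a_0=1 .
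\]
For all signs, $z_0,\dots,z_\ell$ are orthonormal. For $l\ge1$, $\|z_l\|_\infty\lesssim1$ and $z_l$ has Lipschitz constant $\lesssim2^{j_l}$. Our fields have the form
\begin{equation}\label{field}
X_i=\sum_{l=0}^\ell c_{il}\,a_lz_l,\qquad\mathbf c_i=(c_{i0},\dots,c_{i\ell})\in[-2,2]^{\ell+1}.
\end{equation}
Because $\gamma<1$, we have $\sum_j2^{-\gamma j}\min(1,2^j|s-t|)\lesssim|s-t|^\gamma$. These curves are therefore bounded and $\gamma$-H\"older, with constants that do not depend on $\ell$. So (A1) holds for large $R$.

Let $\omega_i$ be i.i.d.\ fair signs, and put $\xi_i=(\omega_i+\omega_{i+\Delta})/\sqrt2$. This field has variance $1$ and covariance $1/2$ at lag $\Delta$. In each construction below, $\mathbf c_i$ is a fixed function of $\xi_i$ and of further i.i.d.\ variables attached to location $i$. For fixed signs $\zeta$, the field \eqref{field} is then strictly stationary, and at most 16 terms in (A2) are nonzero. So (A2) also holds for large $R$.

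It suffices to treat $k=1$. For $k>1$, add $k-1$ orthonormal Lipschitz functions supported in $\Omega_3$, with i.i.d.\ scores $\pm2,\dots,\pm k$ that are independent of everything else. These become the first $k-1$ fPCs, and the observations in $\Omega_3$ carry no information about $\theta$.

\subsection{An Information Bound}

A \emph{label} is a set consisting of one index $l\ge1$, or of one odd and one even index $\ge1$. For a nonempty set $F$ of indices $\ge1$, let $l$ and $l'$ be its odd and even members of highest level. Define
\[
\pi(F)=\frac N{J_l}\cdot\frac N{J_{l'}},
\]
omitting a factor if $F$ has no member of that parity. Let $Q_\theta$ be the law of the data under hypothesis $\theta\in\{0,1\}$ when the $\zeta_{lx}$ are independent fair signs.

\begin{lemma}\label{lem:info}
Suppose that $J_{\min}/N\to\infty$. Let $\mathcal S$ be side information that has the same law under both hypotheses. Assume that $(\mathcal S,(\mathbf c_i))$ is independent of the signs, times and errors, and that the $\mathbf c_i$ are independent given $\mathcal S$.

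Let $\mathcal E$ be a set of labels. Assume that the conditional law of each $\mathbf c_i$ can be changed from its value at $\theta=0$ to its value at $\theta=1$ through a sequence of probability laws, with at most one step for each $e\in\mathcal E$. Assume that the step for $e$ adds a signed measure $\nu$ that is odd in each coordinate $l\in e$, and whose total variation norm satisfies $\|\nu\|\prod_{l\in e}a_l^2\le\kappa$. Then, for large $N$,
\[
\mathrm{KL}(Q_1,Q_0)\lesssim N\kappa^2\sum_{e,e'\in\mathcal E}\pi(e\cup e').
\]
\end{lemma}

\begin{proof}
Revealing $\mathcal S$ can only increase the divergence. We condition on $\mathcal S$ and on the times.

\emph{Clusters.} Call two times \emph{close for $l$} if both lie in the region of $l$ and they are within $C_02^{-j_l}$ of each other. Let $E_{il}$ be the event that a time of location $i$ is close for $l$ to a time of another location. Join two locations if they have times that are close for some $l$. The connected components of this graph are called clusters, and $D_i$ is the size of the cluster of $i$. Different clusters involve different signs. They are therefore independent, and their divergences add.

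\emph{One cluster.} Fix a cluster $\mathcal C$ of size $D$, with response vector $y$, and put $\Theta=\exp(D+\|y\|_1)$. Below, $C$ denotes constants that may change from line to line.

Given the coefficients $\mathbf c=(\mathbf c_i)_{i\in\mathcal C}$, take the density of $y$ relative to pure noise and average it over the signs. The result is a product $\mathcal L_0(\mathbf c)\mathcal L_1(\mathbf c)\mathcal L_2(\mathbf c)$. The factor $\mathcal L_r$ comes from the observations in $\Omega_r$ and depends only on the coordinates that belong to that region. Each factor lies between $\Theta^{-C}$ and $\Theta^C$.

Let $F_{il}$ change the sign of $c_{il}$. If $l\ge1$ has region $\Omega_r$, we claim that
\begin{equation}\label{flip}
|\mathcal L_r(\mathbf c)-\mathcal L_r(F_{il}\mathbf c)|\le a_l^2\,\Theta^C\,1(E_{il}).
\end{equation}
Off $E_{il}$, the signs $\zeta_{lx}$ that affect location $i$ affect no other location. Reversing them undoes $F_{il}$, so the left side of \eqref{flip} is zero. In general, regard $\mathcal L_r$ as a function of the amplitude $a_l$. It is even, because the signs are symmetric. Its second derivative is bounded by $\Theta^C$ on $[-a_l,a_l]$, and its value at zero does not depend on $c_{il}$. Taylor's formula gives \eqref{flip}.

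Let $\nu$ be a step for $\mathbf c_i$ with label $\{l,l'\}$, where $l$ is odd and $l'$ is even. Since $\nu$ is odd in both coordinates,
\[
\int\mathcal L_0\mathcal L_1\mathcal L_2\,d\nu=\frac14\int\mathcal L_0\,(\mathcal L_1-\mathcal L_1\circ F_{il})(\mathcal L_2-\mathcal L_2\circ F_{il'})\,d\nu .
\]
For a label with one index there is one such difference. By \eqref{flip}, the step with label $e$ changes the density of $y$ by at most $\kappa\Theta^C\prod_{l\in e}1(E_{il})$. Put
\[
n_i=\sum_{e\in\mathcal E}\prod_{l\in e}1(E_{il}).
\]
Performing all steps at all locations of $\mathcal C$ shows that the two densities satisfy $|p_1-p_0|\le\kappa\Theta^C\sum_{i\in\mathcal C}n_i$. Also $p_0\ge\Theta^{-C}$, and under pure noise $\Theta^C$ has mean at most $\exp(C'D)$. The $\chi^2$ divergence of the cluster, and hence its KL divergence, is thus at most $\kappa^2\exp(CD)\sum_{i\in\mathcal C}n_i^2$. Summing over clusters and averaging gives
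\begin{equation}\label{klsum}
\mathrm{KL}(Q_1,Q_0)\le\kappa^2\sum_i\E\{\exp(CD_i)\,n_i^2\}.
\end{equation}

\emph{Averaging over the times.} Expand $n_i^2$. For each pair $e,e'$, keep only the events for the odd and even indices of highest level in $e\cup e'$. It remains to show, for odd $l$ and even $l'$, that
\begin{equation}\label{coll}
\E\{\exp(CD_i)1(E_{il})1(E_{il'})\}\lesssim\frac N{J_l}\cdot\frac N{J_{l'}},
\end{equation}
together with the analogous bound for a single event.

Take a union bound over the observations that witness the two events. There are $O(N^2)$ choices. The two regions are disjoint, so the four times involved are distinct, and each choice has probability $\lesssim1/(J_lJ_{l'})$.

Now condition on all times at the at most three locations involved. If at least $D\ge1$ further locations are connected to these, then some $D$ further locations form a forest rooted at them. There are at most $\binom ND(D+3)^D$ such forests. Exposing the locations outward from the roots shows that each forest is present with probability at most $(C/J_{\min})^D$. The total probability is at most $(C'N/J_{\min})^D$. Since $N/J_{\min}\to0$, the conditional mean of $\exp(CD_i)$ is bounded. This proves \eqref{coll}. The case of a single event is the same, and \eqref{klsum} then gives the lemma.
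\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

\emph{The case $\alpha\ge1/8$.} Let $X_i=U_i\xi_iz_0$, where the $U_i$ are i.i.d.\ Bernoulli variables with mean $p_\theta=3/4+\theta c_0N^{-1/2}$. This field lies in $\mathcal P$, with $\lambda_1=p_\theta$ and $\rho_1(\Delta)=p_\theta/2$. The law of the data given $(U_i)$ does not depend on $\theta$. The divergence is therefore $\lesssim c_0^2$, and a small $c_0$ gives the bound $N^{-1/2}$.

\medskip
\emph{The case $\alpha<1/8$: scales.} Choose $J_{\min}=2^{qj_-}$ and $J_{\max}=2^{qj_+}$ such that
\[
J_{\min}\asymp N\log N,\qquad K:=J_{\min}J_{\max}\asymp(N^3\log N)^{1/(1+4\alpha)} .
\]
Since $3/(1+4\alpha)>2$, the number $p=j_+-j_-+1$ is of order $\log N$. Take $\ell=2p$ and
\[
j_{2r-1}=j_+-r+1,\qquad j_{2r}=j_-+r-1,\qquad r=1,\dots,p .
\]
The odd levels descend and the even levels ascend. Arrange the indices $0,1,\dots,2p$ in a cycle, reading them modulo $2p+1$. The pair $(l,l+1)$ is called link $l$.

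Put $v_l=a_l^2$ and $\mathbf v=(v_l)$. Then $v_0=1$ and $\bar v:=\sum_lv_l\to1$. We have $J_lJ_{l+1}\le K$ for $1\le l<2p$, and $J_1=J_{2p}=J_{\max}\le K$. Hence $v_lv_{l+1}\ge K^{-2\alpha}$ for every link. For a constant $c_0\in(0,1]$, put
\[
\kappa=c_0K^{-2\alpha}\asymp c_0r_N .
\]

\emph{Weights.} Define
\[
b_l=\frac\kappa2\sum_{r=0}^{2p}(-1)^rv_{l-r},\qquad w_l=\frac{b_l}{v_lv_{l+1}} .
\]
The cycle has odd length, so $b_{l-1}+b_l=\kappa v_l$. Also $|b_l|\le\kappa\bar v/2\le\kappa$, so $|w_l|\le1$. Let $W$ be the symmetric matrix with entries $W_{l,l+1}=W_{l+1,l}=w_l$ and zeros elsewhere. Then $(W\mathbf v)_l=(b_{l-1}+b_l)/v_l$, that is,
\begin{equation}\label{Wv}
W\mathbf v=\kappa\one ,
\end{equation}
where $\one$ is the vector of ones. Define also
\[
\mathbf u=(2\cdot\one-\mathbf v)\big/\ip{2\cdot\one-\mathbf v}{\mathbf v}^{1/2}.
\]
Its entries lie in $[0,2]$, and $\mathbf u\mathbf u^\top\mathbf v+\mathbf v=2\cdot\one$.

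\emph{The two hypotheses.} Split the links into three classes $\mathcal M_1,\mathcal M_2,\mathcal M_3$, each consisting of disjoint links. Independently at each location, and independently of $\xi$, choose one of the following types.
\begin{itemize}
\item With probability $1/2$, $\mathbf c_i=\xi_i\one$.
\item With probability $1/4$, $\mathbf c_i=\pm\mathbf u$, with a fair sign.
\item With probability $1/12$ for each $r=1,2,3$, $\mathbf c_i$ is drawn from $\{\pm1\}^{2p+1}$ with density $\prod_{l\in\mathcal M_r}(1+\theta w_lc_lc_{l+1})$ relative to the uniform law.
\end{itemize}
Every type has mean zero, and
\[
\Gamma^\theta:=\E\,\mathbf c_i\mathbf c_i^\top=\tfrac12\one\one^\top+\tfrac14\mathbf u\mathbf u^\top+\tfrac14\mathrm{Id}+\tfrac\theta{12}W .
\]
By \eqref{Wv},
\[
\Gamma^\theta\mathbf v=\lambda^\theta\one,\qquad\lambda^\theta=\frac{1+\bar v}2+\frac{\theta\kappa}{12}.
\]
Put $\Phi=\sum_la_lz_l$, so that $\|\Phi\|^2=\bar v$. For every choice of signs, $G=\sum_{l,l'}\Gamma^\theta_{ll'}a_la_{l'}z_l\otimes z_{l'}$. Therefore
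\[
G\Phi=\sum_l(\Gamma^\theta\mathbf v)_l\,a_lz_l=\lambda^\theta\Phi .
\]
Both $\lambda^\theta$ and $\tr G=\sum_lv_l\Gamma^\theta_{ll}$ tend to $1$. So $\lambda^\theta$ is the largest eigenvalue, the other eigenvalues tend to zero, and (A3) holds.

Only the first type contributes to the covariance between different locations. For $h\ne0$,
\[
G_h=\tfrac14\E(\xi_0\xi_h)\,\Phi\otimes\Phi .
\]
Since $\Phi$ is an eigenfunction of $G$, (A4) holds at every lag. All these fields thus belong to $\mathcal P$. Their correlation
\[
\rho_1(\Delta)=\frac{\bar v}{8\lambda^\theta}
\]
does not depend on the signs, and its two values differ by an amount of order $\kappa$.

\emph{The divergence.} Let $\mathcal S$ consist of $\xi$ and the types. At a location of class $\mathcal M_r$, switch on the factors $1+w_lc_lc_{l+1}$ one at a time. The links in a class are disjoint. So the step for link $l$ adds a measure of total variation $|w_l|$ that is odd in both $c_l$ and $c_{l+1}$. Give this step the label $e_l=\{l,l+1\}\setminus\{0\}$. Since $v_0=1$,
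\[
|w_l|\prod_{l'\in e_l}a_{l'}^2=|b_l|\le\kappa ,
\]
and Lemma \ref{lem:info} applies.

Let $1\le l\le l'\le2p-1$. The label $e_l$ contains an odd index of level $j_+-\lfloor l/2\rfloor$. The label $e_{l'}$ contains an even index of level $j_-+\lfloor(l'-1)/2\rfloor$. Therefore
\[
\pi(e_l\cup e_{l'})\lesssim\frac{N^2}K\,2^{-q(l'-l)/2},
\]
and the sum over these pairs is $\lesssim pN^2/K$.

The remaining labels are $e_0=\{1\}$ and $e_{2p}=\{2p\}$, both of level $j_+$. The pairs that involve one of them contribute at most a constant times
\[
\frac N{J_{\max}}\Big(1+\sum_{l\ge1}\frac N{J_l}\Big)\lesssim\frac{NJ_{\min}}K\asymp\frac{N^2\log N}K .
\]
Altogether,
\[
\mathrm{KL}(Q_1,Q_0)\lesssim\frac{\kappa^2N^3\log N}K=c_0^2\,\frac{N^3\log N}{K^{1+4\alpha}}\asymp c_0^2 .
\]
A small $c_0$ makes this at most $1/2$, which completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:eig}}

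Take $\ell=1$ and $J_1\asymp C_1N^{2/(1+4\alpha)}$. Since $\alpha<1/4$, we have $J_1/N\to\infty$. Let $\mathbf c_i=\xi_i(1,s_i)$, where the $s_i$ are i.i.d.\ fair signs if $\theta=0$ and are all equal to $1$ if $\theta=1$.

For $\theta=0$ we have $G=z_0\otimes z_0+a_1^2z_1\otimes z_1$, and $G_h=\E(\xi_0\xi_h)z_0\otimes z_0$ for $h\neq0$. For $\theta=1$ the field is $\xi_i(z_0+a_1z_1)$. In both cases it lies in $\mathcal P$, with
\[
\rho_1(\Delta)=1/2,\qquad\lambda_1=2\lambda_1(\Delta)=1+\theta a_1^2 .
\]
Given $\xi$, the two laws of $\mathbf c_i$ differ by a measure of total variation at most $1$ that is odd in $c_{i1}$. Lemma \ref{lem:info}, with $\kappa=a_1^2$ and the single label $\{1\}$, gives $\mathrm{KL}(Q_1,Q_0)\lesssim N^2J_1^{-1-4\alpha}$. This is at most $1/2$ when $C_1$ is large. The separation is of order $a_1^2\asymp N^{-4\alpha/(1+4\alpha)}$. \qed

\end{document}
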